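# When Clustering Needs the Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum and Gupta proposed to cluster data under the $(1+\alpha,\varepsilon)$-property, which says that every solution within a factor $1+\alpha$ of the optimum misclassifies at most an $\varepsilon$ fraction of the points. Their algorithms misclassify an $O(\varepsilon/\alpha)$ fraction, even when a $(1+\alpha)$-approximation is $NP$-hard to find. Schalekamp, Yu and van Zuylen showed that the algorithm for large clusters does approximate the objective on the instances it is meant for, and asked whether the ratio $\varepsilon/\alpha$ can be avoided.

We show that, if cluster sizes are unrestricted, any substantially more accurate algorithm can be used to approximate the objective on *arbitrary* instances. Our reductions apply to $k$-median and $k$-means in finite metrics and planar graphs, and to Euclidean $k$-means, with coincident points allowed. First, suppose the property is assumed for the clusterings induced by sets of centers. Then achieving misclassification $\varepsilon$ is equivalent to finding a $(1+\alpha)$-approximation for all instances, up to an arbitrarily small loss in the ratio. Second, suppose the property is assumed for all clusterings, and even that the target is optimal. Then misclassification $o(\varepsilon/\alpha)$, as $\alpha\to0$, yields an approximation scheme for the optimal *value* of all instances. So the ratio $\varepsilon/\alpha$ is unavoidable in each of these settings in which the optimal value is hard to approximate, including Euclidean $k$-means, unless $P=NP$.

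# 1 Introduction

An objective such as $k$-median or $k$-means usually stands in for another goal, which is to find the correct grouping of the data. Balcan, Blum and Vempala [7] and Balcan, Blum and Gupta [6] made the connection explicit. An instance has the $(1+\alpha,\varepsilon)$-property if all solutions of cost at most $(1+\alpha)OPT$ are $\varepsilon$-close to an unknown target clustering.

There are two known ways to use this property without assuming large clusters. One is to run a $(1+\alpha)$-approximation algorithm, if we have one, and obtain misclassification $\varepsilon$. The other is to run the algorithms of [6], which work for every $\alpha\in(0,1]$ and obtain misclassification $O(\varepsilon/\alpha)$. The second way is surprising, because the property does not make the objective easier to approximate [6]. It suggests that hardness of approximation might be irrelevant to finding the target.

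Schalekamp, Yu and van Zuylen [22] examined this suggestion and found two reasons for caution. The algorithm of [6] for large clusters turns out to approximate the objective well on the instances it is designed for. And on their data sets $\varepsilon/\alpha$ is so large that the general guarantee says nothing. They asked whether the dependence of the misclassification on $\varepsilon/\alpha$ is unavoidable.

In this paper we ask whether there is a third way: an algorithm that is much more accurate than those of [6], yet does not have to approximate the objective. We give two senses in which the answer is no.

## 1.1 Our contributions

Our results are black-box reductions. They repeat points and add a few kinds of far-away points, so they stay inside any family of instances that is closed under these operations. In particular, they apply to families whose approximability is unknown.

The property has two readings. The *center* version restricts only the clusterings obtained by assigning each point to its closest center. The *strong* version restricts all clusterings. Both appear in [22].

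Our first result (Theorem 1) concerns the center version. Fix any $\alpha>0$ and $\varepsilon\in(0,1)$. An algorithm that always achieves misclassification $\varepsilon$ under the property gives, for every $\delta>0$, a $(1+\alpha)(1+\delta)$-approximation algorithm for all instances of the family. Since a $(1+\alpha)$-approximation achieves misclassification $\varepsilon$ by definition, the two problems have the same threshold. For $k$-median with a specified set of allowed centers, this threshold is $\alpha=2/e$, assuming $P\neq NP$. The idea is to construct a target for which the misclassification is, up to a small error, an affine function of the objective value.

Theorem 1 needs the misclassification to be at most $\varepsilon$, with no constant factor. Our second result (Theorem 5) tolerates a large factor, and it holds for the strong version with an optimal clustering as the target. For every $\delta>0$ there is an $\eta=\Omega(\delta^3/\log(1/\delta))$ with the following property. If misclassification $\min\{1/8,\eta\varepsilon/\alpha\}$ is achievable for a single pair $(\alpha,\varepsilon)$ with $\alpha\le\eta$, then the optimal value of every instance can be estimated within a factor $1+\delta$. Here we use the clustering algorithm to measure how much one more cluster is worth, and we add up the measurements. This reduction produces a value, not a solution.

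Theorem 5 answers the question of [22] about the misclassification. Unless $P=NP$, the bound $O(\varepsilon/\alpha)$ is optimal as $\alpha\to0$ for metric $k$-median and for Euclidean $k$-means.

## 1.2 Related Work

Balcan et al. [6] show that the objective stays hard to approximate under the property, by adding far-away points to a general instance. We borrow this padding. In their construction, however, the target is easy to approximate. The use of heavy and light groups of coincident points to separate cost from misclassification appears in Lemma 4 of [22].

Other hardness results for stable clustering concern the objective value or the exact optimal solution. Examples are those of Balcan, Haghtalab and White [8] for $k$-center and of Friggstad, Khodamoradi and Salavatipour [14] for perturbation-resilient $k$-means. The latter rests on PCPs in which the number of violated constraints grows with the distance to a unique solution. Our reductions need no such structure. Ben-David [9] gives a critical survey of the area.

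Ostrovsky, Rabani, Schulman and Swamy [21] and Awasthi, Blum and Sheffet [4] study instances whose cost rises noticeably when a center is removed. The approximation scheme of [4] achieves misclassification $\varepsilon$ for every fixed $\alpha$ if all target clusters are sufficiently large compared to $\varepsilon n$. So small clusters, which both of our reductions use, are essential. Our Lemma 8 adapts ideas from these two papers. Putting a price on clusters is the Lagrangian relaxation of Jain and Vazirani [19].

We use the following results on general instances. It is $NP$-hard to estimate the optimal $k$-median value within any factor below $1+1/e$, even if the allowed centers are exactly the data points. If the allowed centers form a separate set, the bound is $1+2/e$. Both follow from Feige's theorem [13]; see [1, Section 1.1]. A recent preprint [20] gives a deterministic $(1+2/e+\delta)$-approximation algorithm for every $\delta>0$. Awasthi, Charikar, Krishnaswamy and Sinop [5] show that, for some constant $\delta>0$, it is $NP$-hard to estimate the optimal Euclidean $k$-means value within a factor $1+\delta$.

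# 2 Problem Definition

## 2.1 $k$-median and $k$-means Problems

Fix $p=1$ for $k$-median or $p=2$ for $k$-means. An instance consists of a set $V$ of $n$ points, a set $X$ of allowed centers in the same metric space, and an integer $k\le n$. Points may coincide. The model of [22] is the case where $X$ is finite and contains $V$.

The cost of a cluster $C\subseteq V$ is $\min_{y\in X}\sum_{x\in C}d(x,y)^p$. A *clustering* is a partition of $V$ into at most $k$ clusters, and its cost is the sum of their costs. The minimum cost is $OPT$. A set $S\subseteq X$ of at most $k$ centers has cost $\sum_{x\in V}d(x,S)^p$. It *induces* the clustering in which each point joins its closest center. Ties are broken by a fixed order of the centers, so coincident points stay together.

To *estimate* $OPT$ within a factor $1+\delta$ is to output a number in $[OPT,(1+\delta)OPT]$.

## 2.2 Setting of Balcan, Blum and Gupta

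An instance also has a target clustering, which is hidden from the algorithm. The *distance* between two clusterings is the least number of points on which they disagree, over all one-to-one matchings of their clusters. This distance satisfies the triangle inequality, and it does not increase when we restrict to a subset of the points. The *misclassification* of a clustering is its distance to the target divided by the number of points. The clustering is *$\varepsilon$-close* if this is at most $\varepsilon$.

**Definition 1 ($(1+\alpha,\varepsilon)$-property).** *An instance has the* center *$(1+\alpha,\varepsilon)$-property if every set of at most $k$ centers of cost at most $(1+\alpha)OPT$ induces an $\varepsilon$-close clustering. It has the* strong *$(1+\alpha,\varepsilon)$-property if every clustering of cost at most $(1+\alpha)OPT$ is $\varepsilon$-close.*

The strong property implies the center property. The guarantee $O(\varepsilon/\alpha)$ of [6] holds under the strong property. We take $\alpha$ and $\varepsilon$ to be rational and known to the algorithm. A randomized algorithm must succeed with probability at least $2/3$ for every instance and every target that satisfy the promise.

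## 2.3 Families of Instances

A *pile* is a set of coincident points located at an allowed center. A *dumbbell* consists of two piles of the same size, and its *price* is the cost of putting both piles in one cluster.

**Definition 2 (admissible family).** *A family of instances is admissible if it supports the following operations.*

(i) Padding. *Given an instance of the family, we can repeat its points and add any number of piles and dumbbells of prescribed sizes, with prices in a prescribed interval of positive length. We call the original part and each added pile or dumbbell a* piece. *Clusters inside the original part cost what they would cost in isolation, and every cluster that meets two pieces costs more than a prescribed bound. The result belongs to the family for any number of clusters, and is computed in polynomial time.*

(ii) Candidates. *For every fixed $\gamma>0$ we can compute in polynomial time a finite set $Y\subseteq X$ in which every cluster has a center that is optimal up to a factor $1+\gamma$.*

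Finite metrics are admissible, whether we require $V=X$, require $V\subseteq X$, or allow any $X$: put the pieces far apart and take $Y=X$. So are shortest-path metrics of planar graphs, where we repeat points with edges of length zero and join pieces by long edges.

Euclidean $k$-means with arbitrary centers is admissible in any fixed or unbounded dimension. The pieces are placed far apart along a line. For $Y$ we take the means of all multisets of $\lceil1/\gamma\rceil$ points, which suffices by Inaba, Katoh and Imai [18].

Local search gives a constant-factor approximation with centers in $Y$ [3, 17]. We let $\beta\ge1$ be an integer bound on its ratio relative to $OPT$, valid for all $\gamma\le1$. We let $U$ be the cost of its solution, so that $OPT\le U\le\beta\,OPT$. We assume $U>0$, since otherwise the instance is solved.

# 3 Achieving Misclassification $\varepsilon$

**Theorem 1.** *Fix an admissible family, $\alpha>0$ and $\varepsilon\in(0,1)$. Suppose a polynomial time algorithm $\mathcal A$ finds an $\varepsilon$-close clustering for every instance of the family that has the center $(1+\alpha,\varepsilon)$-property. Then for every $\delta>0$ there is a $(1+\alpha)(1+\delta)$-approximation algorithm for all instances of the family. It is deterministic if $\mathcal A$ is.*

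*Proof.* Let $c=1+\alpha$ and $\delta\le1/2$. We prove the ratio $c(1+4\delta)$, which suffices. Let $H$ be the given instance, and let $Y$ be its candidate set for accuracy $\delta$. Put
$$B=4cU,\qquad N=k|Y|,\qquad D=2nN,\qquad \zeta_0=\frac{\delta}{4\beta D},$$
and define the *gain* of serving $x$ from $y$ as
$$g(x,y)=1-\min\{1,d(x,y)^p/B\}.$$
Let $Q$ be the least integer that is at least each of $200N$, $50/\zeta_0$, $(n+N)/\varepsilon$ and $2/(1-\varepsilon)$. Let $K=k+Q$ and $\xi=(1-\varepsilon)\zeta_0/(2(n+Q))$. Choose a polynomially bounded integer $M$ with
$$2K^{n+Q}e^{-2\xi^2M}\le0.01. \tag{1}$$
The algorithm is given in Figure 1.

> **Approximate, input:** an instance $H$
>
> Form $J$ by repeating each point of $H$ $M$ times and adding $Q$ piles of size $M$, such that any cluster meeting two pieces costs more than $cMU$.
>
> Run $\mathcal A$ on $J$ with $K$ clusters.
>
> Call the output *regular* if every pile has more than half of its points in one cluster, and these $Q$ clusters are distinct. Call the other clusters *free*.
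>
> If the output is not regular, return arbitrary centers.
>
> Let $m_i(x)$ be the fraction of the copies of $x$ that lie in cluster $i$.
>
> For each free cluster $i$, return a center $y_i\in Y$ that maximizes $\sum_{x\in V}m_i(x)g(x,y_i)$.

Figure 1: Approximating the objective with one call to the clustering algorithm.

There are at most $k$ free clusters, so the solution is feasible. To bound its cost we construct a random target for $J$. The target is used only in the analysis.

The instance $J$ has $n+Q$ *sites* with $M$ points each: the points of $H$ and the piles. Choose a uniformly random set of $N-k$ piles and call them *blank*. Let $Q'=Q-N+k$ be the number of other piles. We use $K=Q'+N$ labels. Each pile that is not blank has its own label, and there is a *center label* $(y,i)$ for every $y\in Y$ and $i\in\{1,\dots,k\}$.

For a site $x$ and a label $\lambda$, define a weight $\tau(x,\lambda)$ as follows.

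- If $x$ is a pile and $\lambda$ is its own label, the weight is $1$.
- If $x$ is a point of $H$ and $\lambda=(y,i)$, the weight is $g(x,y)/D$.
- All other weights are $0$.

The total weight $\theta_x$ at a site is at most $1$. The sum $\Theta=\sum_x\theta_x$ does not depend on which piles are blank. For a parameter $\sigma\in[0,1]$, each point at site $x$ independently receives label $\lambda$ with probability
$$\sigma\tau(x,\lambda)+(1-\sigma\theta_x)/K.$$
The target clusters are the label classes.

A *labeling* of a clustering gives distinct labels to its clusters. Its *accuracy* is the fraction of points that receive their true label. Its *score* is the sum, over all points, of the weight of the label given to the point, divided by $M$. Given the blank piles, a labeling with score $s$ has expected accuracy
$$\varphi_\sigma(s)=\frac{\sigma s+(n+Q-\sigma\Theta)/K}{n+Q}.$$

Define
$$S(z)=Q'+\frac{n-zc\,OPT/B}{D},$$
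where $OPT$ refers to $H$. Increasing $z$ by $\delta$ decreases $S(z)$ by $\zeta=\delta c\,OPT/(BD)\ge\zeta_0$. Also, $Q'<S(z)\le n+Q$ for $0\le z\le3$.

We choose $\sigma$ so that $\varphi_\sigma(S(1+2\delta))=1-\varepsilon$. This is possible, because the left side is $1/K\le(1-\varepsilon)/2$ at $\sigma=0$, and is at least $Q'/(n+Q)\ge1-\varepsilon$ at $\sigma=1$. The left side is at most $\sigma+1/K$, so $\sigma\ge(1-\varepsilon)/2$. Hence a change of $\zeta$ in the score changes the expected accuracy by at least $\xi$. By Hoeffding's inequality, the accuracy of a fixed labeling differs from its expectation by more than $\xi$ with probability at most $2e^{-2\xi^2M}$.

**Claim 2.** *With probability at least $0.99$, the instance $J$ has the center $(1+\alpha,\varepsilon)$-property.*

The optimum of $J$ is at most $M\cdot OPT$. Consider a clustering induced by centers of cost at most $cM\cdot OPT$. It keeps every site whole and does not mix pieces. So the piles use $Q$ clusters, and the points of $H$ form at most $k$ clusters, whose cost in $H$ is at most $c\,OPT$.

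Give the $i$-th of these clusters the label $(y,i)$, where $y$ is its best center in $Y$. Give the piles that are not blank their own labels, and use the remaining labels for the blank piles. The score is at least $S(1+\delta)$, so the expected accuracy is at least $1-\varepsilon+\xi$. There are only $K^{n+Q}$ ways to assign labels to sites. By (1), with probability at least $0.99$ all these labelings have accuracy at least $1-\varepsilon$. ◇

**Claim 3.** *Fix a clustering $C$ of $J$ for which the algorithm in Figure 1 returns centers of cost more than $c(1+4\delta)OPT$. Then $C$ is $\varepsilon$-close to the target with probability at most $0.02$.*

There are at most $K!\le K^{n+Q}$ labelings of $C$. By (1), except with probability $0.01$, the clustering can be $\varepsilon$-close only if some labeling has score at least $S(1+3\delta)>Q'$. We show that such a labeling exists with probability at most $0.01$.

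The points of $H$ contribute at most $n/D\le1/2$ to any score. So in such a labeling, every pile that is not blank has more than half of its points in the cluster that carries its label.

Suppose $C$ is not regular. Then some pile has no majority cluster, or two piles share one. Fix this pile or pair. The labeling exists only if one of these at most two piles is blank, which has probability at most $2N/Q\le0.01$.

Suppose $C$ is regular. Center labels can then be used only on free clusters and on the majority clusters of blank piles. The sum of $m_i(x)$ over the latter clusters and all $x\in V$ has expectation at most $nN/Q$. By Markov's inequality, it is at most $100nN/Q$ except with probability $0.01$. In that case it contributes at most $50/Q\le\zeta$ to the score. The piles contribute at most $Q'$, so the free clusters must satisfy
$$\sum_{x\in V}\max_i g(x,y_i)\ \ge\ \sum_{i\text{ free}}\sum_{x\in V}m_i(x)g(x,y_i)\ \ge\ n-\frac{c(1+4\delta)OPT}{B}.$$
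This says that $\sum_x\min\{B,\min_i d(x,y_i)^p\}\le c(1+4\delta)OPT$. The right side is less than $B$, so no term is truncated. The returned centers thus cost at most $c(1+4\delta)OPT$, contrary to the assumption. ◇

The output of $\mathcal A$ is independent of the target. By Claim 2 it is $\varepsilon$-close with probability at least $0.99\cdot\frac23$. By Claim 3, the returned centers then have the required cost with probability at least $0.64$. If $\mathcal A$ is deterministic, this event involves no randomness, so it always occurs. Otherwise we repeat and keep the cheapest solution. □

The converse holds by Definition 1. With the results quoted in Section 1.2, we obtain the following.

**Corollary 4.** *Fix an admissible family and $\varepsilon\in(0,1)$. The infimum of the values $1+\alpha$ for which misclassification $\varepsilon$ is achievable in polynomial time under the center property equals the infimum of the polynomial time approximation ratios for the family. If $P\neq NP$, then for deterministic algorithms and $k$-median in finite metrics it equals $1+2/e$ when $X$ is arbitrary, and lies in $[1+1/e,\,1+2/e]$ when $V\subseteq X$.*

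**Remark 1.** *The proof does not apply to the strong property, since an arbitrary clustering could cheaply move the few points that carry a given center label. It also leaves no room for a constant factor in the misclassification. The next section removes both restrictions, at the price of a weaker conclusion.*

# 4 Improving on Misclassification $\varepsilon/\alpha$

**Theorem 5.** *Fix an admissible family. For every $\delta\in(0,1/2)$ there is an $\eta=\Omega(\delta^3/\log(1/\delta))$, with $\eta\le1/8$, such that the following holds for all $\alpha\in(0,\eta]$ and $\varepsilon>0$. Suppose an algorithm $\mathcal A$ achieves misclassification at most $\min\{1/8,\eta\varepsilon/\alpha\}$ on every instance of the family that has the strong $(1+\alpha,\varepsilon)$-property and whose target is an optimal clustering. Then the optimal value of every instance of the family can be estimated within a factor $1+\delta$ using calls to $\mathcal A$.*

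*The reduction is deterministic if $\mathcal A$ is. For fixed $\delta$ it takes time polynomial in the input size, $1/\alpha$ and $1/\varepsilon$. If $X$ is finite, the time is also polynomial in $1/\delta$.*

The idea is to let the given instance compete for clusters with a number of dumbbells. Its own points are too few to affect the misclassification. But the dumbbells are split or kept whole depending on whether a cluster is worth less or more than their price to the given instance, and $\mathcal A$ must reveal which.

Two obstacles remain. The optimal value is not a convex function of the number of clusters. Also, we can afford only a bounded number of prices, since each measurement has an error proportional to $OPT$.

We may assume that $1/\delta$ is an integer and $\delta\le1/4$. We will obtain the factor $1+11\beta\delta$, from which the theorem follows by rescaling $\delta$. Let $H$ be the given instance. Let $F(h)$ be its optimal value with at most $h$ clusters, so that $F$ is nonincreasing and $F(k)=OPT$. We use the candidate set $Y$ for accuracy $\gamma=(\delta/44)^2$.

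## 4.1 The Relevant Prices

Let $W$ be the least positive integer such that either $W=k$, or the $\beta$-approximate solution with $k-W$ centers costs more than $4\beta U$. Then
$$F(h)>4U\quad\text{for }1\le h\le k-W,\qquad\qquad F(h)\le4\beta U\quad\text{for }h>k-W. \tag{2}$$
The next two lemmas show that only prices within a bounded factor of $U/W$ matter. Their proofs are deferred to Appendix A.

**Lemma 6.** *For every integer $t\ge0$, we have $F(k)\le F(k+t)+34\beta Ut/W$.*

**Lemma 7.** *There is an integer $R=O(\delta^{-2}\log(1/\delta))$ such that, for every integer $t\ge W$, we can compute in polynomial time a number $Z_t$ with*
$$F(k+Rt)\le Z_t\le F(k+t)+\delta U.$$

Let $P=4R/\delta$, and let $I$ be the least integer with $(1+\delta)^{I-2}\ge34\beta P^{1/\delta}$. Then $I=O(\delta^{-2}\log(1/\delta))$. Our prices are
$$\mu_i=\frac{34\beta U}{W}(1+\delta)^{i-I},\qquad i=0,\dots,I.$$

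To deal with nonconvexity, we relax the number of clusters in one direction only. A *floor* is an integer $\ell$ with $k-W<\ell\le k$. For a given floor, let
$$L_i=\min_{h\ge\ell}\{F(h)+\mu_i(h-\ell)\},$$
and let $h_i$ be a minimizer. Then $\ell\le h_i\le n$ and $L_i\le F(\ell)$. Substituting $h_i$ in the definitions of $L_{i+1}$ and $L_{i-1}$ gives
$$L_{i+1}-L_i\ \le\ \delta\mu_i(h_i-\ell)\ \le\ (1+\delta)(L_i-L_{i-1}). \tag{3}$$
Also $L_I\ge F(k)$, by monotonicity for $h\le k$ and by Lemma 6 for $h>k$.

Let $\ell^*$ be a floor that minimizes $F(\ell)+\delta U\ell/W$. The algorithm does not know it. Comparing it with the floor $k$ gives
$$F(\ell^*)\le F(k)+\delta U\le2U. \tag{4}$$

## 4.2 Measuring the Value of a Cluster

Define
$$\Delta=\frac UI,\qquad\kappa=\frac{\delta}{68\beta},\qquad\Lambda=\frac{4\beta I}{\kappa},\qquad\eta=\frac1{24\Lambda}.$$
This $\eta$ has the order claimed in Theorem 5. Let $\rho=\eta\varepsilon/\alpha$. Decreasing $\varepsilon$ only strengthens the promise, so we may assume $\rho\le1/8$. Let $q=\lceil n/\alpha\rceil$.

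The test in Figure 2 takes integers $a,b$ with $k-W<a<b\le n$, and an index $i\in\{1,\dots,I\}$ with $(b-a)\mu_i\ge\Delta$.

> **Test, input:** $(a,b,i)$
>
> Let $j=b-a$ and $z=\lfloor j/(4\rho)\rfloor-2j$.
>
> Form $J$ by adding to $H$ a set of $j$ identical dumbbells and $z$ piles. All piles, including those in dumbbells, have size $q$.
>
> The dumbbells have a price $\mu\in[(1+\delta/3)\mu_{i-1},\,(1+2\delta/3)\mu_{i-1}]$. Any cluster meeting two pieces costs more than $8\beta U$.
>
> Run $\mathcal A$ on $J$ with $a+2j+z$ clusters, and restrict its output to the added points.
>
> Answer *split* if the result has distance less than $qj/2$ from the clustering into $2j+z$ piles. Otherwise answer *merged*.

Figure 2: Comparing the value of a cluster with a given price.

**Lemma 8.** *(i) If $b=h_i$ for some floor $\ell\le a$, the test answers* merged. *(ii) If $a=h_{i-1}$ for the floor $\ell^*$, the test answers* split.

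*Proof.* We consider two clusterings of $J$, both with $a+2j+z$ clusters. The *split* clustering uses $a$ clusters optimally on $H$ and one cluster for every pile. It costs $F(a)\le4\beta U$. The *merged* clustering uses $b$ clusters optimally on $H$ and one for each dumbbell and each remaining pile. It costs $F(b)+\mu j$.

We show that the merged clustering is optimal in case (i), that the split clustering is optimal in case (ii), and that in each case $J$ has the strong property with this clustering as its target. We will use the following consequences of the choice of parameters:
$$\kappa\mu_i\le\min\{\mu_i-\mu,\ \mu-\mu_{i-1}\},\qquad 2\kappa\mu_i\le\min\{\mu_{i-1},\ \delta U/W\}. \tag{5}$$

Let $C$ be a clustering of $J$ whose cost is at most $1+\alpha$ times the optimum. The allowed excess over the optimum is at most
$$4\alpha\beta U=\kappa\Delta\cdot\alpha\Lambda\le\kappa\mu_i\cdot\alpha\Lambda j. \tag{6}$$
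The cost of $C$ is at most $8\beta U$, so $C$ does not mix pieces. Let $h$ be its number of clusters on $H$, and let $m$ be the number of dumbbells that it keeps whole. Let $e$ count its *surplus* clusters: those beyond two on a dumbbell, and those beyond one on a separate pile. Counting clusters gives
$$h-m+e\le a,\qquad\text{or equivalently}\qquad h+(j-m)+e\le b. \tag{7}$$

Suppose a dumbbell is divided into exactly two clusters, one of which has $u$ points of one pile and $v\le u$ points of the other. It then has $v+q-u$ points that are misplaced relative to its two piles. The two clusters contain this many disjoint pairs of points from different piles, and each such pair costs at least $\mu/q$. If $w$ is the total number of these misplaced points, then
$$\mathrm{cost}(C)\ge F(h)+\mu m+\mu w/q. \tag{8}$$

*Case (i).* Let $r=\min\{b-h,j\}$. By (7), $j-m\le r$. Since $h\le b-r$ and $b-r\ge a\ge\ell$, the definition of $h_i$ gives $F(h)\ge F(b-r)\ge F(b)+\mu_ir$. By (5) and (8),
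$$\mathrm{cost}(C)\ge F(b)+\mu j+\kappa\mu_ir.$$
So the merged clustering is optimal, and (6) gives $r\le\alpha\Lambda j<j$. Hence $r=b-h\ge(j-m)+e$. The distance from $C$ to the merged clustering is at most
$$n+2q(j-m)+qe\le n+2\alpha\Lambda qj.$$

*Case (ii).* If $h\le k-W$, then (2) and (4) give $\mathrm{cost}(C)>4U\ge2F(a)$, which is impossible.

If $h\ge a$, the definition of $h_{i-1}$ and (7) give $F(h)\ge F(a)-\mu_{i-1}(m-e)$.

If $k-W<h<a$, we use the definition of $h_{i-1}$ between $\ell^*$ and $a$, and the definition of $\ell^*$ below $\ell^*$. With (5) and (7), this gives
$$F(h)\ge F(a)+2\kappa\mu_i(a-h)\ge F(a)+2\kappa\mu_i\max\{0,e-m\}.$$

In both of the possible cases, (5) and (8) imply
$$\mathrm{cost}(C)\ge F(a)+\kappa\mu_i(m+e+w/q).$$
So the split clustering is optimal, and (6) gives $m+e+w/q\le\alpha\Lambda j$. The distance from $C$ to the split clustering is at most
$$n+qm+w+2qe\le n+2\alpha\Lambda qj.$$

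We now finish both cases together. Let $n'=n+q\lfloor j/(4\rho)\rfloor$ be the number of points of $J$. Since $n\le\alpha q$, the distance from $C$ to the target is at most
$$3\alpha\Lambda qj=\frac{\varepsilon qj}{8\rho}\le\varepsilon n'.$$
Thus $J$ has the strong $(1+\alpha,\varepsilon)$-property. The output of $\mathcal A$ has distance at most $\rho n'\le n/8+qj/4<qj/2$ from the target. On the added points, the split and merged clusterings are at distance $qj$ from each other. By the triangle inequality, the answer is correct. □

In all other cases the answer may be arbitrary. If $\mathcal A$ is randomized, we repeat each test and take the majority answer, so that with high probability all answers covered by Lemma 8 are correct.

## 4.3 Estimating the Optimal Value

*Proof of Theorem 5.* The algorithm is given in Figure 3. We show that every number it computes is at least $OPT$, and that one of them is not much larger.

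> **Estimate, input:** an instance $H$
>
> For each floor $\ell$ and each $i\in\{1,\dots,I\}$, let $g_i$ be the least $a\in\{\ell,\dots,n\}$ such that Test$(a,b,i)$ answers *split* for every $b\le n$ with $(b-a)\mu_i\ge\Delta$.
>
> For each floor $\ell$ and each $t\in\{WP^r:0\le r<1/\delta\}$, let $s$ be the largest index with $\mu_s\le\delta U/(Rt)$, and compute
> $$E(\ell,t)=Z_t+\mu_s(k+Rt-\ell)+\delta\sum_{i=s}^{I-1}\big(\mu_i(g_i-\ell)+\Delta\big).$$
> Return the smallest $E(\ell,t)$.

Figure 3: Estimating the optimal value from the answers to the tests.

The numbers $g_i$ exist, because $a=n$ satisfies the condition vacuously. The choice of $I$ ensures that $2\le s<I$.

Consider any floor. We have $\mu_i(h_i-g_i)<\Delta$, since otherwise Test$(g_i,h_i,i)$ would answer *merged* by Lemma 8(i). By (3), the $i$-th term of the sum, with its factor $\delta$, is therefore at least $L_{i+1}-L_i$. By Lemma 7, the first two terms of $E(\ell,t)$ add up to at least $L_s$. Hence
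$$E(\ell,t)\ge L_I\ge OPT.$$

Now take $\ell=\ell^*$. Since $F(k)\le U$, one of the $1/\delta$ values of $t$ satisfies $F(k+t)\le F(k+Pt)+\delta U$. Fix this $t$.

The choice of $s$ gives $\mu_{s-2}\ge\delta U/(2Rt)$. By (4),
$$h_{s-2}-\ell^*\le F(\ell^*)/\mu_{s-2}\le Pt,$$
and so $L_{s-2}\ge F(k+Pt)$. Lemma 7 now gives $Z_t\le L_{s-2}+2\delta U$.

The second term of $E(\ell^*,t)$ is at most $2Rt\mu_s\le2\delta U$, and the terms $\delta\Delta$ add up to at most $\delta U$.

Finally, Lemma 8(ii) gives $g_i\le h_{i-1}$. By (3) and (4),
$$\delta\sum_{i=s}^{I-1}\mu_i(g_i-\ell^*)\le(1+\delta)^2\sum_{i=s}^{I-1}(L_{i-1}-L_{i-2})\le F(\ell^*)-L_{s-2}+5\delta U.$$
Adding these bounds,
$$E(\ell^*,t)\le F(\ell^*)+10\delta U\le OPT+11\delta U\le(1+11\beta\delta)OPT.$$

There are $O(n^2I)$ tests. Since $\rho\ge\varepsilon$, each has $O(n^2/(\alpha\varepsilon))$ points. All numbers have length polynomial in the input size and $1/\delta$. Only the size of $Y$ may depend superpolynomially on $1/\delta$, and for finite $X$ we take $Y=X$. □

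**Corollary 9.** *Assume $P\neq NP$, and consider deterministic algorithms for instances with the strong property and an optimal target.*

*(i) For metric $k$-median with $V=X$, and for Euclidean $k$-means in unbounded dimension, there is a constant $\eta>0$ such that misclassification $\min\{1/8,\eta\varepsilon/\alpha\}$ is not achievable in polynomial time for any $\alpha\le\eta$ and $\varepsilon>0$.*

*(ii) For $k$-median in planar graphs and any fixed $\nu\in(0,1)$, no algorithm achieves misclassification $\varepsilon/\alpha^{1-\nu}$ for all $\alpha,\varepsilon\in(0,1)$ in time polynomial in the input size, $1/\alpha$ and $1/\varepsilon$.*

*Proof.* Part (i) combines Theorem 5 with the hardness results in Section 1.2.

For (ii), take a connected planar graph with unit lengths and $V=X$. Its optimal value is $n-k$ if it has a dominating set of size $k$, and at least $n-k+1$ otherwise. Deciding which holds is $NP$-hard [15]. Apply Theorem 5 with $\delta=1/(2n)$ and $\alpha=\varepsilon=\eta^{\lceil1/\nu\rceil}$. Then $\varepsilon/\alpha^{1-\nu}\le\eta=\eta\varepsilon/\alpha$, and the estimate distinguishes the two cases in polynomial time. □

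In planar graphs, misclassification $\varepsilon$ is achievable for every *fixed* $\alpha$, by the approximation scheme of Cohen-Addad, Klein and Mathieu [12]. Part (ii) shows that the running time cannot also be polynomial in $1/\alpha$.

# 5 Conclusion and Open Problems

We have shown that the accuracy attainable under the $(1+\alpha,\varepsilon)$-property, with unrestricted cluster sizes, is tied to the approximability of arbitrary instances. Under the center property, misclassification $\varepsilon$ has the same threshold as approximation. Under the strong property, an approximation scheme gives misclassification $\varepsilon$ for every $\alpha$, while misclassification $o(\varepsilon/\alpha)$ gives an approximation scheme for the optimal value.

We do not know whether the exact threshold of Corollary 4 also holds under the strong property in every admissible family. It would also be interesting to improve the cubic dependence on $\delta$ in Theorem 5, and to find conditions under which that reduction can return a solution. Finally, we have not treated the min-sum objective, for which Lemmas 6 and 7 would need replacements.

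# A Proofs

We repeatedly use $(u+v)^p\le2u^p+2v^p$ for $u,v\ge0$ and $p\in\{1,2\}$. The first proof uses an argument from the analysis of reverse greedy [10].

**Lemma 6.** *For every integer $t\ge0$, we have $F(k)\le F(k+t)+34\beta Ut/W$.*

*Proof.* Let $S$ be an optimal set of at most $k+t$ centers. We may assume $t'=|S|-k\ge1$. Let $S'$ be an optimal set of at most $k-W+1$ centers, and let $S_0\subseteq S$ consist of the center of $S$ closest to each center of $S'$.

The triangle inequality gives $d(x,S_0)\le2d(x,S')+d(x,S)$. By (2), the cost of $S_0$ is at most $8\cdot4\beta U+2U\le34\beta U$.

Delete a uniformly random set of $t'$ centers from $S\setminus S_0$. Each center is deleted with probability at most $t'/(t'+W-1)\le t/W$. A point that loses its center can use $S_0$. So the expected cost of the remaining $k$ centers is at most $F(k+t)+34\beta Ut/W$. □

The next proof follows [4, 16, 21] in treating a few expensive clusters separately and showing that the others are nearly determined. Its last step is the standard greedy argument [2, 11].

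**Lemma 7.** *There is an integer $R=O(\delta^{-2}\log(1/\delta))$ such that, for every integer $t\ge W$, we can compute in polynomial time a number $Z_t$ with $F(k+Rt)\le Z_t\le F(k+t)+\delta U$.*

*Proof.* Recall that $\gamma=(\delta/44)^2$. Let $A\subseteq Y$ be the solution with at most $k$ centers and cost $U$. Form $A'$ by replacing each center of $A$ with the best center in $Y$ for its cluster. Let $O\subseteq Y$ be a best set of at most $k+t$ centers from $Y$. Its cost is at most $U$, and also at most $F(k+t)+\gamma U$. We show that $A'$ can stand in for all but $18t/\gamma$ centers of $O$.

For a center $s$ of $A$ or $O$, let $C_s$ be its cluster in that solution. Let $r_s$ be its distance to the closest other center of the same solution, with $r_s=\infty$ if there is none. For $x\in V$, let $f(x)=d(x,A)+d(x,O)$, so that $\sum_xf(x)^p\le4U$. Call $s$ *good* if
$$|C_s|\,r_s^p\ge\frac U{2t}\qquad\text{and}\qquad\sum_{x\in C_s}f(x)^p\le\frac{\gamma U}{2t}.$$

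In each of the two solutions, at most $8t/\gamma$ centers violate the second condition. Fewer than $6t$ violate the first. To see this, point each center to a closest other center. The resulting graph has outdegree one and is therefore 3-colorable. So among $6t$ violators there are $2t$ of which none points to another. Delete these, and send their points to the centers they point to. At most $k-t\le k-W$ centers remain, and the cost is at most $2U+2\cdot2t\cdot U/(2t)=4U$. This contradicts (2). Hence each solution has at most $9t/\gamma$ centers that are not good.

Let $o\in O$ be good, and let $a$ be its closest center in $A$. Every $x\in C_o$ satisfies $d(o,a)\le f(x)$, so $d(o,a)^p\le\gamma r_o^p$, and in particular $d(o,a)\le r_o/4$. Thus $o$ is the unique closest center of $O$ to $a$, and different good centers $o$ give different centers $a$. It follows that all but at most $18t/\gamma$ centers of $O$ belong to pairs $(o,a)$ in which both centers are good.

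Fix such a pair. By the same argument, $d(o,a)\le r_a/4$. A point $x\in C_o\setminus C_a$ is served by another center of $A$, so $r_a\le d(a,o)+f(x)$. Therefore $f(x)^p\ge r_a^p/2$. Since both centers are good,
$$|C_o\setminus C_a|\le2\gamma|C_a|,\qquad\text{and symmetrically}\qquad|C_a\setminus C_o|\le2\gamma|C_o|.$$
Together these imply $|C_o\triangle C_a|\le5\gamma|C_o\cap C_a|$.

Let $a'\in A'$ be the replacement of $a$, and let
$$Z=\sum_{x\in C_o}d(x,o)^p+\sum_{x\in C_a}d(x,a')^p.$$
Summing the triangle inequality over $C_o\cap C_a$ gives $|C_o\cap C_a|\,d(a',o)^p\le2Z$. Because $a'$ is at least as good a center for $C_a$ as $o$ is,
$$\sum_{x\in C_o}\big(d(x,a')^p-d(x,o)^p\big)\le\sum_{x\in C_o\setminus C_a}\big(d(x,a')^p-d(x,o)^p\big)+\sum_{x\in C_a\setminus C_o}\big(d(x,o)^p-d(x,a')^p\big).$$
We bound each term using $(u+v)^p-u^p\le\sqrt\gamma\,u^p+2v^p/\sqrt\gamma$ with $v=d(a',o)$. The right side is then at most
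$$\sqrt\gamma\,Z+\frac2{\sqrt\gamma}\cdot5\gamma\cdot2Z=21\sqrt\gamma\,Z.$$

The values $Z$ add up to at most $2U$ over all pairs. So adding the at most $m=18t/\gamma$ unpaired centers of $O$ to $A'$ gives a solution of cost at most
$$Z^*=F(k+t)+\gamma U+42\sqrt\gamma\,U.$$

Starting from $A'$, which costs at most $U$, repeatedly add the center of $Y$ that decreases the cost most. While the cost exceeds $Z^*$, one of the unpaired centers removes at least a $1/m$ fraction of the excess. After $m\lceil\ln(1/\gamma)\rceil$ steps the cost is at most $Z^*+\gamma U\le F(k+t)+\delta U$. We stop earlier if no center helps, so there are at most $|Y|$ steps. Let $Z_t$ be the final cost, and take $R=(18/\gamma)\lceil\ln(1/\gamma)\rceil$. □
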